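\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{Remark}
\title{Measuring the robustness of neighborhood preserving layers through neighbor turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neighborhood preserving layer averages a learned table over the $k$ nearest reference points of its input. Its gradient is small, but the gradient does not see neighbors being replaced. We ask how far an attacker must move the input to replace $j$ of the $k$ neighbors. For every distribution within a constant factor of a log-concave one, we give upper and lower bounds in terms of a local covariance matrix. They agree up to constants and the omission of one eigenvalue, and they hold in every dimension and at finite sample size. If the neighborhood has radius $r$ and local intrinsic dimension $m$, the cost is at least of order $\frac{r}{km}\,j\sqrt{\min(j,m)}$, and uniform data attain this order. For such data the layer responds to small perturbations with exponent $2/3$, and $k\asymp m$ neighbors are necessary and sufficient for the best robustness relative to $r$. We also find the order of the minimal distortion of a nearest neighbor vote with very noisy labels.
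\end{abstract}

\textbf{keywords:} Adversarial Attack; Nearest Neighbors; Neighborhood Preservation; Intrinsic Dimension; Log-Concave Measures.

\section{Introduction}
Neural networks can be misled by small perturbations of their input, and several defenses respond by putting a nearest neighbor search inside the network. \citet{liu} replace the fully connected bottleneck with a \emph{neighborhood preserving layer}, which stores a low-dimensional vector for each reference point and averages these vectors over the neighbors of a query. They bound the derivative of the layer independently of the ambient dimension, and they suggest that the intrinsic dimension of the data decides when the construction helps.

Their bound lets the perturbation tend to zero while the sample is held fixed. In that limit no neighbor changes, so only the variation of the averaging weights is measured. An attacker is not confined to that limit. Small gradients can conceal vulnerability \citep{athalye}, and attacks that aim at the neighbor set work well in practice \citep{sitawarin}. The property that gives the layer its name therefore needs a quantitative form: \emph{how large must a perturbation be to replace $j$ of the $k$ neighbors?}

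Three lines of work come close to this question. \citet{amsaleg} and \citet{furon} study the cost of changing the rank of \emph{one} point. At radius $r$ and local intrinsic dimension $m$, moving it from rank $k+j$ to rank $k$ costs about $jr/(km)$ for $j\le k$. Deterministic certificates come from gaps between sorted distances \citep{maity} or from bisectors between pairs of points \citep{wanglu}, and \citet{maity} also bounds the change of a neighborhood average by the number of replaced neighbors. The gap certificate again has order $jr/(km)$, because it allows every distance to change at full speed simultaneously. Finally, \citet{wangjha} and \citet{bhatt} prove robustness of nearest neighbor classifiers for general distributions by uniform convergence over balls. With $N$ points in $\R^p$ this method needs $k\gtrsim p\log N$. The embeddings of \citet{liu} have $p=512$ or $800$.

We answer the question for log-concave data and bounded perturbations of such data, with no relation required between $k$ and $p$. Replacing $j$ neighbors costs at least a constant times
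\[
\frac{jr}{km}\,\sqrt{\min(j,m)} ,
\]
and this is optimal. The factor $\sqrt{\min(j,m)}$ is the price of moving $j$ ranks with a single vector. The bound follows from a two-sided estimate for each individual distribution and query (Theorem~\ref{thm:main}). We then determine the worst-case change of the output of the layer (Theorem~\ref{thm:layer}) and the minimal distortion of a noisy vote (Theorem~\ref{thm:vote}).

The main difficulty is that the points which can change status lie in a thin spherical shell, and the restriction of a log-concave measure to a shell is not log-concave. We control the shell by differentiating, in the radius, log-concave integrals over the ball. Two other steps adapt known ideas: the midpoint argument for uniformly convex bodies \citep{gromov,arias}, and the Gaussian averaging used in dimension-free PAC-Bayesian bounds \citep{catoni,zhiv}.

Section 2 fixes the model and recalls facts on log-concave measures. Section 3 describes an attack on the neighbor set. Section 4 contains the theorems and their proofs. Section 5 works out examples, and Section 6 concludes.

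\section{Model setup and background}

\subsection{Model setup}
An encoder maps inputs to $\R^p$, which carries the Euclidean norm. The reference embeddings $Z_1,\dots,Z_N$ are independent with law $P$, and each has a table entry $y_i$ with $\|y_i\|\le1$. The table may depend on the sample in any way. Let $\Nb(x)$ index the $k$ reference points nearest to $x$, with ties broken by index. The layer is
\[
f(x)=\frac{\sum_{i\in\Nb(x)}e^{-\beta\|x-Z_i\|}\,y_i}{\sum_{i\in\Nb(x)}e^{-\beta\|x-Z_i\|}},\qquad \beta\ge0 .
\]
The prediction network of \citet{liu} has $\beta=1$, and $\beta=0$ is the plain average.

We call a probability measure log-concave if it has a log-concave density on an affine subspace of positive dimension.

\begin{assumption}\label{ass}
There are $\alpha\ge1$ and a log-concave probability measure $\nu$ with $\alpha^{-1}\nu\le P\le\alpha\nu$. Moreover $2\le k\le N/(64\alpha)$.
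\end{assumption}

This covers all Gaussian laws other than point masses, and the $\alpha$-even distributions of \citet{liu} on convex regions. The assumption is in force unless we say otherwise. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$.

\subsection{Adversarial attack}
Fix any query $x\in\R^p$, not necessarily in the support of $P$. Let $R_1<\dots<R_N$ be its distances to the reference points, which are almost surely distinct. The attacker sees the whole sample and then moves $x$ to $x+v$.

\begin{definition}
The turnover of $v$ is $T(v)=|\Nb(x)\setminus\Nb(x+v)|$. The cost of replacing $j$ neighbors is $\epsilon_j=\inf\{\|v\|:T(v)\ge j\}$.
\end{definition}

Put $q=k/N$ and $Q(z)=\|z-x\|^2$, and define $r$ by $P(Q\le r^2)=q$. For $Z\sim P$ let
\[
g=\E[\,r^2-Q(Z)\mid Q(Z)\le r^2\,],\qquad
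\Sigma=\operatorname{Cov}(Z\mid Q(Z)\le r^2),\qquad m=\frac{2r^2}{g}.
\]
Thus $g$ is the mean depth of a neighbor, measured in squared distance. The number $m$ is a moment version of the local intrinsic dimension of \citet{levina}. It equals $d+2$ for data that are uniform near $x$ on a $d$-dimensional flat through $x$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros. Write $\tau^2=\operatorname{tr}\Sigma$ and $\sigma(u)=(u^T\Sigma u)^{1/2}$.

\subsection{Log-concave measures}
We use the following published facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave. A log-concave measure satisfies $\nu(\frac{A+B}2)^2\ge\nu(A)\nu(B)$ for convex sets $A,B$ \citep{prekopa}. In particular, since $Q$ is convex, $t\mapsto\int_{Q\le t}\phi\,d\nu$ is log-concave for every log-concave $\phi\ge0$.
\item[(F2)] Let $X$ be a real log-concave variable with mean $0$ and variance $\varsigma^2>0$. Then $\Pr(X\ge0)\ge1/e$, the density of $X$ is at most $1/\varsigma$, and $\Pr(|X|>t\varsigma)\le e^{1-t}$ \citep[Section 5]{lovasz}. Hence $\E e^X\le4$ if $\varsigma\le1/2$.
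\item[(F3)] If $\mu$ is log-concave and $U$ is a polynomial of degree at most two with $\E_\mu|U|>0$, then $\mu(|U|\le t)\le C(t/\E_\mu|U|)^{1/2}$ with an absolute constant $C$ \citep[Theorem 8]{carbery}.
\end{itemize}
We also use that, by the Chernoff bound, a binomial variable with mean at least $40n$ is smaller than $n$ with probability at most $e^{-5n}$.

\section{An attack on the neighbor set}
Everything in this section is deterministic.

\subsection{Scores and crossings}
Fix a center $b\in\R^p$, to be chosen in Section 4. Put $W(z)=z-b$, $W_i=W(Z_i)$ and $Q_i=Q(Z_i)$. Up to a term that does not depend on $i$, the squared distance $\|Z_i-x-v\|^2$ equals the \emph{score}
\[
Q_i^v=Q_i-2v\cdot W_i .
\]
So $\Nb(x+v)$ consists of the $k$ points of lowest score.

Let $s=R_k^2$. Call a point \emph{inner} if $Q_i<s$, \emph{outer} if $Q_i>s$, and the \emph{pivot} if $Q_i=s$. A point \emph{crosses level $a$} upward if $Q_i\le a\le Q_i^v$, and downward if $Q_i\ge a\ge Q_i^v$.

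\begin{lemma}\label{lem:det}
(a) If $T(v)\ge j$, then $j$ points cross level $s$ in the same direction.

(b) If $j$ inner points have score above $s$ and $j$ outer points have score below $s$, then $T(v)\ge j$.
\end{lemma}
\begin{proof}
(a) At least $j$ points leave the neighbor set and as many enter. If all leaving points have score at least $s$, they cross upward. Otherwise all entering points have score below $s$ and cross downward.

(b) Either all $j$ inner points leave, or one of them stays. In the second case all $j$ outer points enter.
\end{proof}

\subsection{Steering one point at a time}
The following Gram--Schmidt procedure finds one direction that moves $2n$ scores in prescribed senses. Its inputs are an integer $n$, a subspace $L$, numbers $h,\rho>0$ and signs $\xi_i\in\{\pm1\}$.
\begin{itemize}
\item Start with $u=0$ and $V=L$. Scan the inner points in order of index until $n$ are accepted, and then do the same with the outer points.
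\item Accept point $i$ if $|Q_i-s|\le h$, $|u\cdot W_i|\le1$ and $\|\Pi_VW_i\|\ge\rho$, where $\Pi_V$ is the orthogonal projection onto $V$.
\item On acceptance put $e=\Pi_VW_i$, replace $u$ by $u+2\xi_ie/\|e\|^2$, and replace $V$ by $V\cap e^\perp$.
\end{itemize}
The procedure \emph{succeeds} if it accepts $2n$ points. It reads $\xi_i$ only after accepting $i$.

\begin{lemma}\label{lem:gs}
At every stage $u\in L$, $\|u\|^2\le8n/\rho^2$, and $\xi_i\,u\cdot W_i\ge1$ for every accepted $i$.
\end{lemma}
\begin{proof}
By induction $V$ is orthogonal to $u$ and to all accepted $W_i$. An update therefore leaves the earlier inner products unchanged and adds $4/\|e\|^2\le4/\rho^2$ to $\|u\|^2$. It adds $2\xi_i$ to the new inner product, which was in $[-1,1]$.
\end{proof}

\section{Theoretical analysis}
We first study $P$ near the sphere $Q=r^2$. We then show that short vectors cause few crossings and that steering succeeds. The theorems follow from these two facts.

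The functions $F(t)=P(Q\le t)$ and $G(t)=\nu(Q\le t)$ are continuous. Define $s_0<\dots<s_4$ by
\[
\big(G(s_0),\dots,G(s_4)\big)=\Big(\frac{q}{4\alpha},\ \frac{q}{2\alpha},\ 2\alpha q,\ 16\alpha q,\ 32\alpha q\Big).
\]
Then $F(s_1)\le q/2$ and $F(s_2)\ge2q$, so $s_1<r^2<s_2$. Let $\nu_l$ be the log-concave measure $\nu(\,\cdot\mid Q\le s_l)$. From now on $b$ is the mean of $\nu_1$, and
\[
L=\{u\in\R^p: u\cdot\E_{\nu_3}W=0\}.
\]
For $u\in L$ the function $u\cdot W$ has mean zero under both $\nu_1$ and $\nu_3$. Let $\ell$ and $\tau_L^2$ be the largest eigenvalue and the trace of the quadratic form $\sigma^2$ restricted to $L$. Since $L$ has codimension at most one,
\begin{equation}\label{eq:interlace}
\lambda_2\le\ell\le\lambda_1,\qquad \tau_L^2\ge\tau^2-\lambda_1 .
\end{equation}

\begin{lemma}\label{lem:ball}
(a) $s_1-s_0\asymp s_3-s_0\asymp g$.

(b) For every $u$, the variances of $u\cdot W$ under $\nu_1$ and $\nu_3$ are $\asymp\sigma(u)^2$.

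(c) $\lambda_1\le Cg$.
\end{lemma}
\begin{proof}
(a) Under $\nu_4$ the polynomial $U=Q-s_0$ has $\E|U|\ge(s_3-s_0)/2$, and $|U|\le s_1-s_0$ with probability at least $1/(128\alpha^2)$. So (F3) gives $s_1-s_0\ge c(s_3-s_0)$. Since $G$ is log-concave and $G(s_1)=2G(s_0)$,
\begin{equation}\label{eq:decay}
G(s_0-t)\le G(s_0)\,2^{-t/(s_1-s_0)}\qquad(t\ge0).
\end{equation}
Now $qg=\int_{-\infty}^{r^2}F$. This is at least $(s_1-s_0)F(s_0)\ge cq(s_1-s_0)$. It is at most $\alpha\int_{-\infty}^{s_3}G\le Cq(s_3-s_0)$, by \eqref{eq:decay}.

(b) Let $\mu$ be $\nu_1$ or $P(\,\cdot\mid Q\le r^2)$. In both cases $\mu\le B\nu_3$ with $B=32\alpha^2$. If $u\cdot W$ has variance $\varsigma^2$ under $\nu_3$, its variance under $\mu$ is at most $B\varsigma^2$. If $\varsigma>0$, its density under $\mu$ is at most $B/\varsigma$ by (F2), so its variance under $\mu$ is at least $\varsigma^2/(12B^2)$.

(c) Let $u$ be a unit vector such that $u\cdot W$ has variance $\varsigma^2>0$ under $\nu_1$. By (F2), each of the convex sets $\{Q\le s_1,\ \pm u\cdot W\ge\varsigma/10\}$ has $\nu$-measure at least $G(s_1)/4$. Two points, one from each set, are at distance at least $\varsigma/5$. By the parallelogram law their midpoint has $Q\le s_1-\varsigma^2/100$. So (F1) gives $G(s_1-\varsigma^2/100)\ge G(s_0)/2$, and \eqref{eq:decay} gives $\varsigma^2\le200(s_1-s_0)$. Now apply (a) and (b).
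\end{proof}

The next lemma passes from the ball to arbitrarily thin shells. For constants $c_1,K$ define the convex sets
\[
H(e,u)=\{z:\ e\cdot W(z)\ge c_1\sigma(e),\ \ |u\cdot W(z)|\le K\sigma(u)\}.
\]
Note that $H(0,0)=\R^p$.

\begin{lemma}\label{lem:shell}
There are positive constants $c_0,c_1,c_2,C_2,K$, depending only on $\alpha$, with the following properties.

(a) If $\sigma(w)\le c_0$, $a\in[s_1,s_2]$ and $\zeta\ge C/g$, then
\[
\int e^{\,w\cdot W-\zeta|Q-a|}\,dP\le\frac{Cq}{\zeta g}.
\]

(b) For every interval $I\subset[s_1,s_2]$ and all $e,u\in L$,
\[
c_2\,\frac{q|I|}{g}\le P\big(H(e,u)\cap\{Q\in I\}\big)\le P(Q\in I)\le C_2\,\frac{q|I|}{g}.
\]
\end{lemma}
\begin{proof}
It suffices to prove the bounds for $\nu$.

(a) The function $G_w(t)=\int_{Q\le t}e^{w\cdot W}d\nu$ is nondecreasing and, by (F1), log-concave. For small $c_0$, Lemma~\ref{lem:ball}(b) and (F2) give $G_{\pm w}(s_1)\le4G(s_1)$. By Cauchy--Schwarz,
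\[
G_w(s_0)\ge G(s_0)^2/G_{-w}(s_0)\ge G(s_1)/16 .
\]
Put $s_*=(s_0+s_1)/2$. The concave function $\log G_w$ rises by at most $\log64$ on $[s_0,s_*]$. By Lemma~\ref{lem:ball}(a), its slope on $[s_*,\infty)$ is at most $C_1/g$ for a constant $C_1$. So $G_w$ is locally Lipschitz there, and
\begin{equation}\label{eq:density}
G_w'(t)\le\frac{Cq}{g}\,e^{C_1(t-s_*)/g}\qquad\text{for almost every }t\ge s_* .
\end{equation}
We must bound $\int e^{-\zeta|t-a|}\,dG_w(t)$. The range $t\le s_*$ contributes at most $Cqe^{-c\zeta g}\le Cq/(\zeta g)$. On the remaining range use \eqref{eq:density} and $t-s_*\le|t-a|+Cg$. For $\zeta\ge2C_1/g$ the contribution is at most $(Cq/g)\int e^{-\zeta|t-a|/2}dt\le Cq/(\zeta g)$.

(b) The upper bound is \eqref{eq:density} with $w=0$. For the lower bound let $H=H(e,u)$. Under each of $\nu_1$ and $\nu_3$, both $e\cdot W$ and $u\cdot W$ are centered. By (F2), Chebyshev's inequality and Lemma~\ref{lem:ball}(b), we can choose $c_1$ small and $K$ large so that
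\[
\nu_1(H),\ \nu_3(H)\ \ge\ \exp(-1)-\tfrac1{20}-\tfrac1{20}\ \ge\ \tfrac14 .
\]
(A constraint with $\sigma=0$ holds almost surely.) The function $G_H(t)=\nu(H\cap\{Q\le t\})$ is log-concave by (F1). For $t\in[s_1,s_2]$ we have $q/(8\alpha)\le G_H(t)\le2\alpha q$, while $G_H(s_3)\ge4\alpha q$. By concavity the slope of $\log G_H$ on $[s_1,s_2]$ is at least $(\log2)/(s_3-s_1)$. Hence $G_H'\ge cq/g$ almost everywhere on this interval.
\end{proof}

We now turn to the sample. The variable $F(s)$ is the $k$th smallest of $N$ independent uniform variables. By the Chernoff bound,
\begin{equation}\label{eq:good}
3q/4\le F(s)\le3q/2\qquad\text{with probability at least }1-2e^{-k/36}.
\end{equation}
Write $\Pr_*$ for probability conditional on the index and position of the pivot and on the set of inner indices, for a value of $s$ satisfying \eqref{eq:good}. Under $\Pr_*$ the other points are independent. Inner points have law $P(\,\cdot\mid Q<s)$ and outer points have law $P(\,\cdot\mid Q>s)$. From \eqref{eq:good} and the upper bound in Lemma~\ref{lem:shell}(b),
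\begin{equation}\label{eq:intensity}
\frac{k-1}{F(s)},\ \frac{N-k}{1-F(s)}\in\Big[\frac N3,2N\Big],\qquad [s-cg,s+cg]\subset[s_1,s_2].
\end{equation}
Define
\[
D_j=\Big(\lambda_1+\frac1j\sum_{i\ge1}\lambda_i\Big)^{1/2},\qquad
\widetilde D_j=\Big(\lambda_2+\frac1j\sum_{i\ge2}\lambda_i\Big)^{1/2}.
\]

\begin{lemma}\label{lem:cross}
Let $a\in[s_1,s_2]$, $1\le n\le k$, $\eta>0$ and $\epsilon=\eta ng/(kD_n)$. The $\Pr_*$-probability that some $v$ with $\|v\|\le\epsilon$ makes $n$ points other than the pivot cross level $a$ in the same direction is at most $(C\eta)^n$.
\end{lemma}
\begin{proof}
We may assume that $\eta$ is small. Put $\kappa=c_0/(2D_n)$ and $\zeta=\kappa/(2\epsilon)$. Then $\zeta g=c_0k/(4\eta n)$ is large enough for Lemma~\ref{lem:shell}(a). If the points of a set $J$ cross in the same direction, then $\sum_J|Q_i-a|\le2|v\cdot\sum_JW_i|$, and so
\begin{equation}\label{eq:witness}
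\zeta\sum_{i\in J}|Q_i-a|\le\kappa\Big\|\sum_{i\in J}W_i\Big\|.
\end{equation}

We linearize the norm. Let $\Gamma\sim N(0,\theta^2I_p)$ with $\theta=c_0/(4\tau)$. The set $\mathcal K=\{w:\sigma(w)\le c_0/2\}$ is symmetric, and $\Pr(\Gamma\in\mathcal K)\ge3/4$ because $\E\sigma(\Gamma)^2=c_0^2/16$. Given $S\in\R^p$, choose $w$ with $\|w\|=\kappa$ and $w\cdot S=\kappa\|S\|$. Then $\sigma(w)\le c_0/2$ and $\|w\|^2/(2\theta^2)=2\tau^2/D_n^2\le2n$. Shifting the Gaussian by $w$ and using the symmetry of $\mathcal K$,
\begin{align*}
\E\big[e^{\Gamma\cdot S}\one_{\sigma(\Gamma)\le c_0}\big]
&\ge\E\big[e^{\Gamma\cdot S}\one_{\Gamma\in w+\mathcal K}\big]\\
&=e^{w\cdot S-\|w\|^2/(2\theta^2)}\,\E\big[e^{\Gamma\cdot(S-w/\theta^2)}\one_{\Gamma\in\mathcal K}\big]
\ \ge\ \tfrac34\,e^{\kappa\|S\|-2n}.
\end{align*}
Apply this with $S=\sum_JW_i$. By Markov's inequality and independence, \eqref{eq:witness} has probability at most
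\[
\tfrac43e^{2n}\,\E\Big[\one_{\sigma(\Gamma)\le c_0}\prod_{i\in J}X_i(\Gamma)\Big],
\qquad X_i(w)=\E_*\,e^{\,w\cdot W_i-\zeta|Q_i-a|}.
\]
If $\sigma(w)\le c_0$, then \eqref{eq:intensity} and Lemma~\ref{lem:shell}(a) give $\sum_iX_i(w)\le Ck/(\zeta g)\le C\eta n$, where the sum omits the pivot. The sum of $\prod_{i\in J}X_i(w)$ over all sets $J$ of size $n$ is therefore at most $(C\eta n)^n/n!$. A union bound and $n!\ge(n/e)^n$ finish the proof.
\end{proof}

For the attack we use windows of width
\[
h_n=\frac{240\,ng}{c_2k}.
\]
Let $n\le ck$, and let $I$ be $[s-h_n,s]$ or $[s,s+h_n]$. By \eqref{eq:intensity}, $I\subset[s_1,s_2]$, and
\begin{equation}\label{eq:count}
\begin{array}{c}
\text{a subset of $\{Q\in I\}$ of $P$-measure at least $c_2qh_n/(2g)$}\\
\text{contains on average at least $40n$ points other than the pivot.}
\end{array}
\end{equation}

\begin{lemma}\label{lem:steer}
There are constants $c_3,A$ with the following property. Let $1\le n\le ck$ and $\tau_L^2\ge An\ell>0$. For any signs fixed in advance, steering with $h=h_n$ and $\rho=c_3\tau_L$ succeeds with $\Pr_*$-probability at least $1-2e^{-5n}$.
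\end{lemma}
\begin{proof}
Put $t_0=c_2/(2C_2)$ and $c_3^2=c_1^2t_0/2$, and take $A=\max(4,8K^2/c_3^2)$. Consider any stage, with current $u$ and $V$, and let $I$ be the window on the side being scanned. Let $(e_l)$ be an orthonormal basis of $V$. Since $V$ has codimension at most $2n$ in $L$,
\[
\sum_l\sigma(e_l)^2\ge\tau_L^2-2n\ell\ge\tau_L^2/2 .
\]
Define
\[
Y=\frac{\sum_l\sigma(e_l)^2\,\one_{H(e_l,u)}}{\sum_l\sigma(e_l)^2}\in[0,1].
\]
Lemma~\ref{lem:shell}(b) gives $\int_{Q\in I}Y\,dP\ge c_2qh/g$ and $P(Q\in I)\le C_2qh/g$. Hence the set $\{Q\in I,\ Y\ge t_0\}$ has measure at least $c_2qh/(2g)$. On this set $\|\Pi_VW\|^2\ge c_1^2t_0\tau_L^2/2=\rho^2$ and, by Lemma~\ref{lem:gs},
\[
|u\cdot W|\le K\sigma(u)\le K\sqrt{8n\ell}/\rho\le1 .
\]
So the next point is accepted if it falls in this set. That point is independent of those scanned before it. By \eqref{eq:count}, the probability that one side yields fewer than $n$ acceptances is at most the probability that a binomial variable with mean at least $40n$ is below $n$.
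\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every query $x$ and every $2\le j\le ck$, with probability at least $1-e^{-j}$,
\[
c\,\frac jk\,\frac{g}{D_j}\ \le\ \epsilon_j\ \le\ C\,\frac jk\,\frac{g}{\widetilde D_j}.
\]
Moreover, for all $2\le j\le k$ and $\eta>0$,
\begin{equation}\label{eq:tail}
\Pr\Big(\epsilon_j<\eta\,\frac{jg}{kD_j}\Big)\le(C\eta)^{j-1}+2e^{-k/36}.
\end{equation}
\end{theorem}

\begin{remark}
The two bounds have the same order whenever $\lambda_1\le C\lambda_2$ or $j\lambda_1\le C\sum_{i\ge2}\lambda_i$. Section 5.3 shows that, when one eigenvalue dominates, the orders of $r$, $g$ and $\Sigma$ do not determine the order of $\epsilon_j$.
\end{remark}

\begin{remark}
The quantity $D_j^2$ is the order of the norm of the sample covariance of $j$ Gaussian vectors with covariance $\Sigma$ \citep{kolt}. Its two terms correspond to two attacks. One moves along a principal direction of the population and has cost linear in $j$. The other steers individual sample points and has cost proportional to $j^{3/2}$.
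\end{remark}

\begin{proof}
If $T(v)\ge j$, then by Lemma~\ref{lem:det}(a) at least $n=j-1$ points other than the pivot cross level $s$ in the same direction. Since $j/D_j\le3n/D_n$, Lemma~\ref{lem:cross} and \eqref{eq:good} give \eqref{eq:tail}.

For the upper bound we may assume $\widetilde D_j>0$, so that $\ell>0$. We look for a vector $u$ with
\begin{equation}\label{eq:unorm}
\|u\|\le C(\ell+\tau_L^2/j)^{-1/2}
\end{equation}
such that $u\cdot W_i\le-1$ for $j$ inner points and $u\cdot W_i\ge1$ for $j$ outer points, all with $|Q_i-s|\le h_j$.

If $\tau_L^2\ge Aj\ell$, steer with $n=j$, giving sign $-1$ to inner points and $+1$ to outer points. Lemmas~\ref{lem:gs} and~\ref{lem:steer} give such a $u$ with $\|u\|\le C\sqrt j/\tau_L$.

If $\tau_L^2<Aj\ell$, take a unit vector $e\in L$ with $\sigma(e)^2=\ell$ and put $u=e/(c_1\sqrt\ell)$. By Lemma~\ref{lem:shell}(b) and \eqref{eq:count}, the inner window is likely to contain $j$ points of $H(-e,0)$, and the outer window $j$ points of $H(e,0)$.

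In both cases \eqref{eq:unorm} holds, and the $\Pr_*$-probability of failure is at most $2e^{-5j}$. Take $v=h_ju$. The chosen inner points have score at least $s+h_j$, and the chosen outer points have score at most $s-h_j$. So $T(v)\ge j$ by Lemma~\ref{lem:det}(b), and $\|v\|\le Cjg/(k\widetilde D_j)$ by \eqref{eq:interlace}.

The total failure probability is at most $2e^{-k/36}+(C\eta)^{j-1}+2e^{-5j}$. This is below $e^{-j}$ if $C\eta\le e^{-3}$ and $k\ge72j$.
\end{proof}

\begin{coro}\label{cor:lid}
For $2\le j\le k$, with probability at least $1-e^{-j}-2e^{-k/36}$,
\[
\epsilon_j\ge c\,\frac{jr}{km}\sqrt{\min(j,m)} .
\]
\end{coro}
\begin{proof}
We have $g=2r^2/m$ and $\tau^2\le r^2$. By Lemma~\ref{lem:ball}(c), $D_j^2\le Cr^2/\min(j,m)$. Apply \eqref{eq:tail}.
\end{proof}

For comparison, the triangle inequality gives $\epsilon_j\ge(R_{k+j}-R_{k-j+1})/2$. By Lemma~\ref{lem:shell}(b), this gap is typically of order $jr/(km)$ for $j\le ck$.

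We next pass from the neighbor set to the output. Let $\omega(\epsilon)$ be the supremum of $\|f(x+v)-f(x)\|$ over all $\|v\|\le\epsilon$ and all tables with $\|y_i\|\le1$. Define
\[
\Phi=\frac{\epsilon\sqrt{\lambda_1}}{g}+\Big(\frac{\epsilon^2\tau^2}{kg^2}\Big)^{1/3},\qquad
\widetilde\Phi=\frac{\epsilon\sqrt{\lambda_2}}{g}+\Big(\frac{\epsilon^2(\tau^2-\lambda_1)}{kg^2}\Big)^{1/3}.
\]

\begin{theorem}\label{thm:layer}
(a) If $k\Phi\ge1$, then $\omega(\epsilon)\le C\Phi+4\beta\epsilon$ with probability at least $1-e^{-k\Phi}$.

(b) If $C\le k\widetilde\Phi\le k$, then $\omega(\epsilon)\ge c\,e^{-\beta(R_k-R_1)}\,\widetilde\Phi$ with probability at least $1-e^{-ck\widetilde\Phi}$.
\end{theorem}

\begin{remark}
A bound on the derivative of $f$ accounts only for the term $4\beta\epsilon$. For $\beta=0$ the derivative vanishes almost everywhere, and (b) still holds.
\end{remark}

\begin{proof}
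We first show that, for every sample and table,
\begin{equation}\label{eq:output}
\|f(x+v)-f(x)\|\le 2T(v)/k+4\beta\|v\| .
\end{equation}
This is trivial if $T(v)=k$. Otherwise let $\pi,\pi'$ be the normalized weights at $x$ and $x+v$, and put $\vartheta=e^{-2\beta\|v\|}$. The distance to the $k$th neighbor is $1$-Lipschitz in the query. So a leaving point has $\|Z_i-x\|\ge R_k-2\|v\|$, and hence $\pi_i\le1/(\vartheta k)$. By symmetry an entering point has $\pi'_i\le1/(\vartheta k)$. Thus both $\pi$ and $\pi'$ give mass at least $1-T(v)/(\vartheta k)$ to the common neighbors. After conditioning on the common neighbors, the ratio of the two weights of any point lies in $[\vartheta,1/\vartheta]$. Therefore $\sum_i\min(\pi_i,\pi_i')\ge\vartheta-T(v)/k$. This gives $\|\pi-\pi'\|_1\le2(1-\vartheta)+2T(v)/k$, which implies \eqref{eq:output}.

Next observe that
\[
\frac{jg}{kD_j}\asymp\frac gk\min\Big(\frac{j}{\sqrt{\lambda_1}},\frac{j^{3/2}}{\tau}\Big),\qquad
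k\Phi=\frac{k\epsilon\sqrt{\lambda_1}}g+\Big(\frac{k\epsilon\tau}{g}\Big)^{2/3},
\]
and likewise for $\widetilde D_j$ and $\widetilde\Phi$.

For (a), take $j=\lceil C'k\Phi\rceil$ with $C'$ a large constant. If $j>ck$, the claim follows from $\omega\le2$. Otherwise Theorem~\ref{thm:main} gives $\epsilon_j>\epsilon$, and we apply \eqref{eq:output}.

For (b), take $j=\lfloor c'k\widetilde\Phi\rfloor$ with $c'$ a small constant. Theorem~\ref{thm:main} gives $v$ with $\|v\|\le\epsilon$ and $T(v)\ge j$. Give the leaving points a common unit vector as table entry, and give all other points the entry $0$. Then $f(x+v)=0$ and $\|f(x)\|\ge e^{-\beta(R_k-R_1)}j/k$.
\end{proof}

The \emph{minimal $L_2$ distortion} of a network at an input is the infimum of the norms of the input perturbations that change its decision.

\begin{coro}\label{cor:net}
Let the encoder be $\Lambda$-Lipschitz, fix an input with embedding $x$, and fix $\gamma\in[8/k,1]$. With probability at least $1-e^{-\gamma k/4}-2e^{-k/36}$, the following holds for every table and every classifier whose decision is constant within distance $\gamma$ of $f(x)$. The minimal $L_2$ distortion is at least
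\[
\frac{c\gamma}{\Lambda}\,\min\Big\{\frac{r\sqrt{\gamma k}}{m},\ \frac{r}{\sqrt m},\ \frac1\beta\Big\}.
\]
\end{coro}
\begin{proof}
Apply Corollary~\ref{cor:lid} with $j=\lceil\gamma k/4\rceil$. If $\|v\|<\min(\epsilon_j,\gamma/(8\beta))$, each term on the right of \eqref{eq:output} is at most $\gamma/2$.
\end{proof}

The table in Theorem~\ref{thm:layer}(b) was chosen to suit the attacker. The same exponent appears when the table consists of random labels.

\begin{theorem}\label{thm:vote}
Let $\beta=0$, and let $y_1,\dots,y_N\in\{\pm1\}$ be independent of each other and of the sample, each with mean $\Delta$. Let $\delta^*=\inf\{\|v\|:f(x+v)\le0\}$. If $0<\Delta\le c\min\{1,\tau^2/(k\lambda_1)\}$, then with probability at least $1-Ce^{-c\Delta^2k}$,
\[
\delta^*\asymp\Delta^{3/2}\sqrt k\;\frac g\tau .
\]
\end{theorem}

\begin{remark}
Here the attacker must also keep the $k$th lowest score from drifting. This is possible because the number of crossings grows sublinearly with the length of the perturbation.
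\end{remark}

\begin{proof}
We may assume $\Delta\le1/2$ and $\Delta^2k\ge8$.

For the lower bound, Hoeffding's inequality gives $kf(x)\ge\Delta k/2$ except with probability $e^{-\Delta^2k/8}$. Each replacement changes $kf$ by at most $2$, so $\delta^*\ge\epsilon_j$ with $j=\lceil\Delta k/4\rceil$. The hypothesis gives $D_j^2\le2\tau^2/j$, and \eqref{eq:tail} gives the claim.

For the upper bound let $n=\lceil8\Delta k\rceil$, and let $M\ge2$ be an integer constant chosen below. By taking $c$ small in terms of $M$, we may assume that $Mn/k$ is small enough for \eqref{eq:count} to apply to $Mn$, and that $\tau^2\ge\max(M,2A)\,n\lambda_1$. Then $D_{Mn}^2\le2\tau^2/(Mn)$ and, by \eqref{eq:interlace}, $\tau_L^2\ge\tau^2/2\ge An\ell>0$.

Work under $\Pr_*$. Steer with $\xi_i=-y_i$ and $h=h_n$, and put $v=Mhu$. By Lemma~\ref{lem:steer}, applied conditionally on the labels, the procedure succeeds except with probability $2e^{-5n}$. By Lemma~\ref{lem:gs},
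\begin{equation}\label{eq:vlen}
\|v\|\le CM\,\frac{n^{3/2}g}{k\tau}\le\frac{C}{\sqrt M}\cdot\frac{Mng}{kD_{Mn}},
\end{equation}
with $C$ independent of $M$. Accepted points labeled $-1$ have score at most $s+h-2Mh<s-Mh$. Accepted points labeled $+1$ have score at least $s-h+2Mh>s+Mh$.

Apply Lemma~\ref{lem:cross} at the two levels $s\pm Mh$, with $Mn$ in place of $n$ and $\eta=C/\sqrt M$. Fix $M$ so large that it fails with probability at most $e^{-Mn}$ at each level. By \eqref{eq:vlen}, at most $Mn$ points, the pivot included, then cross either level in a given direction. Since $Mh=h_{Mn}$, Lemma~\ref{lem:shell}(b) and \eqref{eq:count} show that each of $[s-Mh,s)$ and $(s,s+Mh]$ contains at least $Mn$ of the values $Q_i$, except with probability $2e^{-5Mn}$. It follows that at least $k$ scores are at most $s+Mh$, and that fewer than $k$ scores are below $s-Mh$. So $\Nb(x+v)$ contains every accepted point labeled $-1$ and no accepted point labeled $+1$.

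A label is read only after its point is accepted. The labels read are therefore independent, and each is $-1$ with probability at least $1/4$. So at least $n/4\ge2\Delta k$ of them are $-1$, except with probability $e^{-n/16}$. The sample and the labels read determine $\Nb(x+v)$, and given these the unread labels are still independent with mean $\Delta$. By Hoeffding's inequality, the unread labels in $\Nb(x+v)$ sum to at most $2\Delta k$, except with probability $e^{-\Delta^2k/2}$. Hence $f(x+v)\le0$, and \eqref{eq:vlen} gives the upper bound. Together with \eqref{eq:good}, the failure probabilities sum to at most $Ce^{-c\Delta^2k}$.
\end{proof}

\section{Examples}
In this section $2\le j\le ck$, and estimates of $\epsilon_j$ hold with probability at least $1-e^{-j}$.

\subsection{Uniform data}
Let $P$ be uniform on a convex body in a flat of dimension $d\ge2$, and suppose that the body contains the $d$-dimensional ball of radius $r$ about $x$. Then $m=d+2$, and $\Sigma$ has $d$ nonzero eigenvalues, all equal to $r^2/(d+2)$. Hence
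\[
\epsilon_j\asymp\frac{jr}{kd}\sqrt{\min(j,d)},\qquad
\Phi\asymp\widetilde\Phi\asymp\frac{\sqrt d\,\epsilon}{r}+\Big(\frac{d\,\epsilon}{r\sqrt k}\Big)^{2/3}.
\]
So Corollary~\ref{cor:lid} is sharp. Replacing a small fixed fraction of the neighbors costs $\asymp r\min(\sqrt k/d,\,1/\sqrt d)$. Relative to $r$, this improves with $k$ until $k\asymp d$ and no further, whatever $p$ and $N$ are.

\subsection{Gaussian data with few samples}
Let $P=N(0,I_p)$ and $\|x\|^2\le2p$, and suppose that $\mathcal L=\log(N/k)$ lies in $[C,cp]$. We claim that
\[
\epsilon_j\asymp\frac jk\sqrt{\frac{\min(j,p)}{\log(N/k)}} .
\]

To compute $g$, consider the convex function $\psi(t)=-\log F(p+\|x\|^2-t)$. The Chernoff bound gives $\psi(t)\ge t^2/(20p)$ for $t\ge0$. The sign of $x\cdot Z$ is independent of $\|Z\|$, so $e^{-\psi(t)}\ge\frac12\Pr(\chi_p^2\le p-t)$. Integrating the $\chi_p^2$ density over $[p-t-\sqrt p,\,p-t]$ gives $\psi(t)\le C(1+t^2/p)$ for $0\le t\le p/2$. So the solution of $\psi(t_*)=\mathcal L$ has $t_*\asymp\sqrt{p\mathcal L}$. By convexity $\psi'(t_*)$ lies between $(\mathcal L-\psi(0))/t_*$ and $\psi(2t_*)/t_*$, so it is $\asymp\sqrt{\mathcal L/p}$. Lemma~\ref{lem:shell}(b) gives $\psi'(t_*)=F'(r^2)/q\asymp1/g$. Thus $g\asymp\sqrt{p/\mathcal L}$.

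A standard Gaussian conditioned on a convex set has covariance at most $I_p$ \citep{brascamp}, so $\lambda_1\le1$. Let $Z^\perp$ be the component of $Z$ orthogonal to a line through $0$ and $x$. Since $\Pr(\|Z^\perp\|^2\le p/4)\le e^{-cp}\le q/2$, we have $\E[\|Z^\perp\|^2\mid Q\le r^2]\ge p/8$. By rotational symmetry, $p-1$ eigenvalues of $\Sigma$ are at least $1/8$. The claim now follows from Theorem~\ref{thm:main}.

For $\Delta\le c\min(1,p/k)$, Theorem~\ref{thm:vote} gives $\delta^*\asymp\Delta^{3/2}\sqrt{k/\log(N/k)}$. This does not grow with $p$, although the distances to the neighbors do.

\subsection{Limits of the results}
Take $p=1$ and $x=0$. If $P$ is uniform on $[-1,1]$, then $r=q$ and $g\asymp\lambda_1\asymp r^2$. There are $j$ negative inner points and $j$ positive outer points whose distances from $x$ are within $Cj/N$ of $R_k$. A move of $2Cj/N$ to the right reverses their order, so $\epsilon_j\asymp jr/k$. If $P$ is uniform on $[0,1]$, then $r$, $g$ and $\lambda_1$ have the same orders as before, but no neighbor changes until the query has moved $R_k/2\asymp r$. So $\widetilde D_j$ cannot be replaced by $D_j$ in the upper bound, nor $D_j$ by $\widetilde D_j$ in the lower bound.

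If $P$ is uniform on $[-2,-1]\cup[1,2]$, then Assumption~\ref{ass} fails. Here $r\asymp1$ and $m\asymp N/k$, and the same move gives $\epsilon_j\le Cj/N\asymp jr/(km)$. For a query midway between two clusters, the whole factor $\sqrt{\min(j,m)}$ can be lost.

\section{Conclusion}
We have determined how well a nearest neighbor layer preserves its neighborhoods under attack. For nearly log-concave data without a dominant local direction, the cost of replacing $j\le ck$ neighbors grows like $j^{3/2}$ up to the effective rank $\tau^2/\lambda_1$, and linearly after that. The ambient dimension does not enter the bounds. This supports the suggestion of \citet{liu} that intrinsic dimension governs the layer, through an effect that its gradient does not record.

The results assume independent reference embeddings, as is the case when the encoder is trained on separate data. The certificates carry over to the input space through a Lipschitz encoder. The attacks act on the embedding, and we do not claim that a given encoder can realize them.

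\end{document}
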